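# Heterogeneity-adaptive shrinkage without an oracle: exact dominance and minimax regret in linear panel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis and Hector (2026) shrink $k$ group-specific regression estimates in $\mathbb R^p$ towards a weighted centroid. They prove that some choice of weights has smaller mean squared error (MSE) than the maximum likelihood estimator (MLE), but that choice depends on the unknown coefficients. In the same model, we construct a data-driven estimator whose MSE is strictly below that of the MLE for every parameter value and every design, provided $p(k-1)\ge3$. Its MSE also exceeds that of the best weight vector by at most a constant times $\lambda k\log(2+p/k)$, where $\lambda$ is the largest eigenvalue of the MLE's covariance matrix. The excess is smaller when most groups share a weight. For $k\ge5$, no estimator has a better worst-case rate, and the dimension condition is necessary among equivariant estimators. By contrast, every rule that selects a single weight vector can lose a power of $p$ in place of its logarithm.

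## 1 Introduction

When one linear regression is fitted in $k$ groups, the analyst must decide how far to pull each fit towards the others. Separate fits are unbiased but noisy, while a pooled fit is precise but may be badly biased. Davis and Hector (2026), hereafter DH, derive a compromise in which every group has its own weight. If $\tilde\beta_j$ is the MLE of group $j$ and $W_j$ is its precision matrix, their estimator is

$$\hat\beta_j(\pi)=(1-\pi_j)\tilde\beta_j+\pi_j\hat\theta(\pi),\qquad \hat\theta(\pi)=\Big(\sum_i\pi_iW_i\Big)^{-1}\sum_i\pi_iW_i\tilde\beta_i,\qquad \pi\in[0,1]^k.\tag{1}$$

Their main result (Theorems 1 and 2) is that on every nontrivial ray of weights some point has smaller MSE than the MLE. This point depends on the true coefficients. In practice DH select $\pi$ by minimizing a surrogate for the MSE, and the resulting estimator has no finite-sample risk guarantee. Two questions remain. Can a data-driven estimator keep the strict improvement? Can it also come close to the best $\pi$?

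One literature addresses the first question, through rules descended from James and Stein (1961), Hudson (1974) and Berger (1976). For data integration, Wang and Lin (2026) improve on a target estimator by shrinking along fixed directions. Jing et al. (2026) dominate the target estimator and nearly match the best scalar weight for two data sets, under a trace condition. Their oracle result for many sources is asymptotic and assumes separation. George (1986) and Bhagwat et al. (2026) retain dominance while mixing several fixed targets. None of these competes in finite samples with a centroid that moves with $k$ free weights.

A second literature addresses the other question. Xie et al. (2012) and Kwon (2026) prove asymptotic optimality of tuning by Stein's unbiased risk estimate (SURE). Barnhard (2026) gives oracle inequalities for SURE under smoothness conditions, and Blanchard et al. (2024) do so for convex combinations of many sample means. Aggregation gives finite-sample bounds with leading constant one (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Dai et al., 2014). The closest results are those of Bellec (2018), who competes with $M$ affine estimators at a price of order $\log M$, and Bellec and Yang (2020), who compete with ordered smoothers at a constant price. The family (1) is infinite, and in general neither ordered nor commuting. Moreover, a bound with a positive remainder does not by itself rule out doing worse than the MLE.

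In this paper we answer both questions with one estimator, for arbitrary designs, and show that its remainder has the optimal order. We average the estimators (1) by Q-aggregation (Rigollet, 2012; Bellec, 2018), and control the whole continuum of weights through its algebraic degree. We then mix in a superharmonic rule of the kind introduced by Stein (1981). That rule is built so that its gain exceeds, at every parameter value, whatever the average may lose to the MLE.

Section 2 defines the estimator and Section 3 states its guarantees. Section 4 gives lower bounds, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 The safeguarded averaging estimator

### 2.1 Model and shrinkage family

There are $k\ge2$ independent groups with $Y_j\sim\mathcal N(X_j\beta_j,\sigma_j^2I)$, where $X_j$ has full column rank $p$. As in the theorems of DH, the $\sigma_j^2$ are known. Put $d=kp$. The stacked MLE is sufficient, and

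$$\tilde\beta\sim\mathcal N(\beta,V),\qquad V=\text{block-diag}(V_1,\dots,V_k),\qquad V_j=W_j^{-1}=\sigma_j^2(X_j^\top X_j)^{-1}.$$

We call $V$ the design. Any positive definite blocks can occur, so DH's model with overlapping covariates is covered as well. Write $\mathsf{MSE}(\delta)=\mathsf E\|\delta-\beta\|^2$, and let $\lambda=\|V\|$ be the operator norm.

Let $W=V^{-1}$, $K=\mathbf 1_k\otimes I_p$, $\Pi=\text{block-diag}(\pi_jI_p)$ and $M_\pi=\sum_j\pi_jW_j$. Then (1) reads

$$\hat\beta(\pi)=\tilde\beta-S_\pi\tilde\beta,\qquad S_\pi=\Pi(I-KM_\pi^{-1}K^\top\Pi W),\qquad S_0=0.$$

With $\tau_\pi=\operatorname{tr}(S_\pi V)$, the SURE of $\hat\beta(\pi)$ is $\operatorname{tr}V+\|S_\pi\tilde\beta\|^2-2\tau_\pi$.

Fix a reference ray $\pi_r\in[0,1]^k$ with largest entry one; the default is $\pi_r=\mathbf 1_k$. We measure the complexity of a weight vector by

$$s(\pi)=1+\min_{c\in[0,1]}\#\{j:\pi_j\ne c\pi_{r,j}\}\in\{1,\dots,k\},\qquad D_s=s\log\frac{e(k+p)}{s}.$$

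Under the default, $s(\pi)-1$ counts the groups that depart from a common weight. The sequence $D_s$ is increasing and $D_s\ge s$. Put $N=e(k+p)=e^{D_1}$.

We describe the estimator for $\lambda=1$. In general, apply it to $\tilde\beta/\sqrt\lambda$ and multiply the result by $\sqrt\lambda$.

### 2.2 Averaging over the weights

Let $a=1.2\times10^6$, a constant we have not tried to optimize. Define

$$\operatorname{pen}(\pi)=aD_{s(\pi)}1\{\pi\ne0\},\qquad c_\pi=\tfrac12\|S_\pi\tilde\beta\|^2-2\tau_\pi+\operatorname{pen}(\pi).$$

Let $\hat w$ minimize the convex criterion

$$\mathcal C(w)=\tfrac12\Big\|\int S_\pi\tilde\beta\,w(d\pi)\Big\|^2+\int c_\pi\,w(d\pi)\tag{2}$$

over probability measures on $[0,1]^k$, and set $\hat\beta_{\rm A}=\int\hat\beta(\pi)\,\hat w(d\pi)$. This is the Q-aggregation criterion. Apart from the penalty and a constant, it is the mean of the SURE of the mixture and the mixture of the SUREs.

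### 2.3 The safeguard

Only weights in

$$\mathcal A=\{\pi\neq0:2\tau_\pi\ge\operatorname{pen}(\pi)\}$$

can make $c_\pi$ negative. This set depends on the design alone.

Suppose $\mathcal A$ is nonempty. With $\xi\sim\mathcal N(0,I_d)$ and $P_tf(z)=\mathsf Ef(z+\sqrt t\,V\xi)$, define

$$F(z)=\inf_{\pi\in\mathcal A}\|S_\pi z\|,\qquad \psi=(1+F)^{-4},\qquad u=2N^{16}+\int_1^\infty P_t\psi\,dt.\tag{3}$$

Lemma 3 below shows that the integral is bounded. The safeguard and the final estimator are

$$\hat\beta_{\rm S}=\tilde\beta+2V\nabla\log u(\tilde\beta),\qquad \hat\beta_{\rm SA}=\Big(1-\frac1d\Big)\hat\beta_{\rm A}+\frac1d\hat\beta_{\rm S}.\tag{4}$$

Suppose instead that $\mathcal A$ is empty. Let $Q$ be the orthogonal projector onto the orthogonal complement of the column space of $WK$. We then use a rule of Hudson–Berger type,

$$\hat\beta_{\rm SA}=\tilde\beta-\{p(k-1)-2\}\frac{QW\tilde\beta}{\|QW\tilde\beta\|^2}.\tag{5}$$

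Since $S_\pi K=0$ and $QWK=0$, the estimator is *equivariant* in both cases: adding one vector to every $\tilde\beta_j$ adds that vector to every group's estimate.

## 3 Theoretical support

Our main result removes the oracle from Theorems 1 and 2 of DH and allows the centroid to be chosen from the data.

**Theorem 1.** *Suppose $p(k-1)\ge3$. For every design $V$ and every $\beta\in\mathbb R^{kp}$,*

$$\mathsf{MSE}(\hat\beta_{\rm SA})<\mathsf{MSE}(\tilde\beta).\tag{6}$$

*Moreover, with the absolute constant $C=2a$,*

$$\mathsf{MSE}(\hat\beta_{\rm SA})\le\min_{\pi\in[0,1]^k}\Big[\mathsf{MSE}\{\hat\beta(\pi)\}+C\lambda\,s(\pi)\log\frac{e(k+p)}{s(\pi)}\Big].\tag{7}$$

The theorem needs no trace condition, no bound on condition numbers and no restriction on the heterogeneity of the $\beta_j$. Using $s(\pi)\le k$ and $s(c\pi_r)=1$ gives the two extreme cases.

**Corollary 1.1.** *Under the same condition,*

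$$\mathsf{MSE}(\hat\beta_{\rm SA})\le\min_{\pi\in[0,1]^k}\mathsf{MSE}\{\hat\beta(\pi)\}+C\lambda k\log\{e(1+p/k)\},$$

$$\mathsf{MSE}(\hat\beta_{\rm SA})\le\min_{c\in[0,1]}\mathsf{MSE}\{\hat\beta(c\pi_r)\}+C\lambda\log\{e(k+p)\}.$$

The second minimum is the oracle risk in DH's Theorem 2, and in their Theorem 1 when $\pi_r=\mathbf 1_k$. When the eigenvalues of $V$ are comparable, the MLE has MSE of order $\lambda kp$. The first remainder is then a vanishing fraction of this as $p\to\infty$, uniformly in $k$ and $\beta$. The second is a vanishing fraction as soon as $kp\to\infty$. Inequality (6) also makes $\hat\beta_{\rm SA}$ consistent whenever $\operatorname{tr}V\to0$.

We outline the proof, which occupies Appendices A–C.

1. The error of SURE is controlled uniformly in $\pi$. For fixed $z$, the vectors $S_\pi z$ with $s$ free weights lie on a finite union of algebraic varieties of total degree $e^{O(D_s)}$. A moment argument turns this into a Gaussian supremum bound, and (7) follows.
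2. The average $\hat\beta_{\rm A}$ equals the MLE unless $F(\tilde\beta)$ is small. Its excess MSE over the MLE is therefore a tiny multiple of a quantity that decays like $F(\beta)^{-4}$.
3. The uniform bound, applied again at every scale, shows that a Brownian motion spends little time where $F$ is small. The safeguard then gains a larger multiple of the same quantity, which gives (6).

The link in the last step between transience and improvement on the MLE goes back to Brown (1971).

The dimension condition cannot be weakened. The following consequence of classical admissibility theory is proved in Appendix D.

**Proposition 1.** *If $p(k-1)\le2$, no equivariant estimator satisfies (6) for all $\beta$.*

## 4 The price of choosing the weights

We now ask whether the remainder in (7) can be reduced, even by estimators that need not dominate the MLE. Take $\pi_r=\mathbf 1_k$ and define the minimax regret

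$$\mathcal R_s(V)=\inf_\delta\sup_\beta\Big[\mathsf{MSE}(\delta)-\min_{s(\pi)\le s}\mathsf{MSE}\{\hat\beta(\pi)\}\Big],$$

where the infimum is over all estimators.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every $p\ge1$.*

*(a) If $5\le s\le k$, then $\sup_{V:\lambda=1}\mathcal R_s(V)\ge cD_s$.*

*(b) If $k\ge2$, then $\mathcal R_k(I_d)\ge ck$.*

Thus $\hat\beta_{\rm SA}$ attains the minimax rate for all $5\le s\le k$ simultaneously, and exact dominance costs nothing in the rate. When $p\le k$, part (b) shows that the rate $k$ is already unavoidable for identical orthonormal designs. The proof is in Appendix E.

The averaging step cannot be replaced by a better rule for selecting $\pi$.

**Theorem 3.** *Let $k=3$ and $p\ge36$. There is a design with $\lambda=1$ for which every data-driven choice $\hat\pi\in[0,1]^3$ satisfies*

$$\sup_\beta\Big[\mathsf{MSE}\{\hat\beta(\hat\pi)\}-\min_\pi\mathsf{MSE}\{\hat\beta(\pi)\}\Big]\ge\frac{p^{1/3}}{40}.$$

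This covers both SURE and DH's surrogate criterion. On the same design, the regret of $\hat\beta_{\rm SA}$ is $O(\log p)$. The weakness of selection is well known for finite families (Juditsky et al., 2008; Bellec, 2018, Section 3). Appendix F shows that it persists in the continuous family (1).

## 5 Conclusion

The improvement that DH prove for oracle weights can be obtained from the data, at every parameter value, together with the best possible rate of regret.

The results have several limitations. The variances are known, and we do not study confidence intervals or computation. The constant $a$ is very large, so in panels of moderate size the estimator reduces to (5). Theorem 1 therefore determines what is attainable, and a practical version would need sharper constants. Where (7) gives no improvement over the MLE, the margin we prove in (6) is very small. Finally, we do not claim that the logarithm in (7) is needed for $s\le4$.

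## Appendix A. Basic properties of the estimator

Throughout the appendices, $Z=\tilde\beta$ and $\lambda=1$. Note that $N>8$.

For $\pi\ne0$, let $O_\pi$ be the orthogonal projector onto the column space of $\Pi^{1/2}W^{1/2}K$. Since $\Pi$ commutes with $W$,

$$S_\pi=V^{1/2}T_\pi V^{-1/2},\qquad T_\pi=\Pi^{1/2}(I-O_\pi)\Pi^{1/2},\qquad 0\preceq T_\pi\preceq\Pi\preceq I.$$

Hence $\pi\mapsto S_\pi$ is continuous on $[0,1]^k$, including at zero. Also, for all $\pi$ and $\pi_0$,

$$\|(S_\pi-S_{\pi_0})V^{1/2}\|\le1,\qquad\|(S_\pi-S_{\pi_0})V\|\le1,\qquad0\le\tau_\pi\le d.\tag{8}$$

For $J\subset\{1,\dots,k\}$ with $|J|=s-1$, let $\mathcal P_J$ consist of the $\pi\in[0,1]^k$ that agree outside $J$ with $c\pi_r$ for some $c\in[0,1]$. It is the image of $[0,1]^s$ under a linear map $x\mapsto\pi(x)$, and its nonzero points are dense in it. The set $\{s(\pi)\le s\}$ is the union of these compact sets, so the penalty is lower semicontinuous.

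By weak compactness, (2) has a minimizer. Strict convexity of the squared norm makes $\bar g=\int S_\pi Z\,\hat w(d\pi)$ unique. If $z_n\to z$, lower semicontinuity shows that every weak limit point of minimizers at $z_n$ is a minimizer at $z$. Thus $\hat\beta_{\rm A}=Z-\bar g$ is a continuous function of $Z$.

## Appendix B. A uniform deviation bound

We use two results from algebraic geometry.

* **Bihomogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $s+q$ polynomial equations in $(x,\theta)\in\mathbb C^s\times\mathbb C^q$, each of degree at most two in $x$ and at most one in $\theta$, has at most $2^s\binom{s+q}s$ isolated solutions.
* **Hilbert function bound** (Chardin, 1989). If $\mathcal X$ is an irreducible complex projective variety of dimension $s$, the forms of degree $m$, modulo those vanishing on $\mathcal X$, form a space of dimension at most $\deg(\mathcal X)\binom{m+s}s$.

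The next proof replaces a supremum by a high moment, an idea found in Barvinok (2003).

**Lemma 1.** *Let $s\le k$, and for $x\in\mathbb R^s$ let*

$$t(x)=B_0(x)+B_1(x)G(x)^{-1}b(x)\in\mathbb R^d,$$

*where $G$ is $2p\times2p$ and all entries of $B_0,B_1,G,b$ are real polynomials of degree at most two. Let $\mathcal T$ be any set of values $t(x)$ with $\det G(x)\ne0$. For $\xi\sim\mathcal N(0,I_d)$, put*

$$\omega=\sup_{t\in\mathcal T\setminus\{0\}}\frac{|\langle\xi,t\rangle|}{\|t\|},$$

*with $\sup\emptyset=0$. Then $\|\omega^2\|_{L_r}\le87r$ for every integer $r\ge D_s$.*

*Proof.* We may assume that $\mathcal T$ has a nonzero point. Let $\mathcal X$ be the projective closure of the complex graph

$$\Gamma=\{(x,t(x)):x\in\mathbb C^s,\ \det G(x)\ne0\}.$$

It is irreducible of dimension $s$, and $\mathcal X\setminus\Gamma$ has smaller dimension. So $s$ generic affine equations $\ell_i=0$ meet $\Gamma$ in exactly $\deg\mathcal X$ points. These points correspond to the solutions, in the open set $\det G(x)\ne0$, of

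$$G(x)\theta=b(x),\qquad\ell_i\big(x,B_0(x)+B_1(x)\theta\big)=0\quad(i=1,\dots,s).$$

Being finite in number, those solutions are isolated. Hence $\deg\mathcal X\le2^s\binom{s+2p}s\le4^se^{D_s}$.

Let $h$ be the dimension of the span of $\{t^{\otimes2r}:t\in\mathcal T\}$. It equals the dimension of the span of the monomials of degree $2r$, regarded as functions on $\mathcal T$. The Hilbert function bound and $s\le D_s\le r$ give

$$h\le4^se^{D_s}\binom{2r+s}s\le8^se^{D_s}4^r\le(32e)^r.$$

Let $\mathcal U$ be the closure of $\{t/\|t\|:t\in\mathcal T\setminus\{0\}\}$. Choose $v_1,\dots,v_h\in\mathcal U$ to maximize the absolute determinant of $(v_i^{\otimes2r})_{i\le h}$ within this span. By Cramer's rule, every $v^{\otimes2r}$ with $v\in\mathcal U$ is a combination of the $v_i^{\otimes2r}$ with coefficients in $[-1,1]$. Pairing with $\xi^{\otimes2r}$ yields $\omega^{2r}\le\sum_i\langle\xi,v_i\rangle^{2r}$. Therefore

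$$\mathsf E\omega^{2r}\le h\,(2r-1)!!\le(32er)^r\le(87r)^r.\qquad\square$$

Fix $\pi_0$ and put $H_\pi=S_\pi-S_{\pi_0}$. For any fixed vector $y$ and $d\times d$ matrix $B$, Lemma 1 applies to each of the families $BH_\pi y$ and $BH_\pi^\top H_\pi y$, with $\pi\in\mathcal P_J\setminus\{0\}$ and $s=|J|+1$. Indeed,

$$\begin{aligned}v:=H_\pi y&=\Pi(y-K\theta_1)-S_{\pi_0}y,& M_\pi\theta_1&=K^\top\Pi Wy,\\ H_\pi^\top v&=\Pi(v-WK\theta_2)-S_{\pi_0}^\top v,& M_\pi\theta_2&=K^\top\Pi v.\end{aligned}$$

All these expressions are affine in $(\theta_1,\theta_2)\in\mathbb R^{2p}$, with coefficients of degree at most two in $x$. The linear system is block triangular with invertible diagonal blocks $M_\pi$. By continuity, the resulting inequalities $|\langle\xi,t\rangle|\le\omega\|t\|$ hold at $\pi=0$ too. The suprema can be taken over countable dense sets, so they are measurable.

The next lemma uses the standard rotation for decoupling Gaussian chaos (see Arcones and Giné, 1993).

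**Lemma 2.** *Let $(L,R)$ be $(V^{1/2},V^{1/2})$ or $(I,V)$. Fix $z\in\mathbb R^d$ and $\pi_0$, let $\xi\sim\mathcal N(0,I_d)$, and put $y_\pi=H_\pi(z+R\xi)$. Define*

$$\Delta_\pi=2\operatorname{tr}(H_\pi V)-2\langle L\xi,y_\pi\rangle-\tfrac12\|y_\pi\|^2,\qquad\Xi=\sup_{\pi\in[0,1]^k}\big(\Delta_\pi-\tfrac a2D_{s(\pi)}\big)_+.$$

*Then $\mathsf P(\Xi>0)\le N^{-58}$ and $\|\Xi\|_{L_2}\le N^{-24}$.*

*Proof.* Fix $J$ with $|J|=s-1$, take $\pi\in\mathcal P_J$, and drop the subscript $\pi$. Let $\xi^*$ be an independent copy of $\xi$, and put $y^*=H(z+R\xi^*)$. Since $RL^\top=V$,

$$\Delta=\mathsf E\big[\,2\langle L\xi^*,y^*\rangle-2\langle L\xi,y\rangle-\tfrac12\|y\|^2\ \big|\ \xi\,\big].\tag{9}$$

The vectors $\xi_\pm=(\xi\pm\xi^*)/\sqrt2$ are independent and standard Gaussian. We have $y+y^*=H(2z+\sqrt2R\xi_+)$ and $y-y^*=\sqrt2HR\xi_-$. Consequently

$$\|y\|^2-\|y^*\|^2=\sqrt2\,\langle\xi_-,R^\top H^\top(y+y^*)\rangle,$$

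$$2\langle L\xi,y\rangle-2\langle L\xi^*,y^*\rangle=\sqrt2\,\langle\xi_-,L^\top(y+y^*)\rangle+\sqrt2\,\langle\xi_+,L^\top(y-y^*)\rangle.$$

In each of the three inner products on the right, the two arguments are independent. Apply Lemma 1 conditionally on the Gaussian vector that defines the second argument. This gives variables $\omega_1,\omega_2,\omega_3$, not depending on $\pi\in\mathcal P_J$, with $\|\omega_i^2\|_{L_r}\le87r$.

By (8), $\|HR\|\le1$ and $\|L\|\le1$. The first identity therefore gives $\|y^*\|\le\|y\|+\sqrt2\omega_1$. The second then bounds the integrand in (9) by

$$\begin{aligned}\sqrt2(\omega_2+\omega_3)(2\|y\|+\sqrt2\omega_1)-\tfrac12\|y\|^2&\le4(\omega_2+\omega_3)^2+2\omega_1(\omega_2+\omega_3)\\&\le2\omega_1^2+9\omega_2^2+9\omega_3^2.\end{aligned}$$

By Jensen's inequality, $\|\sup_{\mathcal P_J}(\Delta_\pi)_+\|_{L_r}\le1740r$ for integers $r\ge D_s$. For real $x\ge D_s$, Markov's inequality with $r=\lceil x\rceil\le2x$ gives

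$$\mathsf P\Big(\sup_{\mathcal P_J}\Delta_\pi>10^4x\Big)\le0.348^r\le e^{-x}.$$

There are $\binom k{s-1}\le\binom{k+1}s\le e^{D_s}$ sets $J$ of size $s-1$, and $a/2=60\times10^4$. Hence, for $x\ge0$,

$$\mathsf P(\Xi>10^4x)\le\sum_{s=1}^ke^{-59D_s-x}\le N^{-58}e^{-x}.$$

Integrating gives $\|\Xi\|_{L_2}\le\sqrt2\cdot10^4N^{-29}\le N^{-24}$. $\square$

## Appendix C. Proof of Theorem 1

### C.1 The average

We start from the usual Q-aggregation inequality (compare Bellec, 2018, Proposition 3.2). Write $Z=\beta+V^{1/2}\xi$ and $g_\pi=S_\pi Z$, and fix $\pi_0$. Differentiating (2) at $\hat w$ towards the point mass at $\pi_0$ gives

$$0\le\langle\bar g,g_{\pi_0}-\bar g\rangle+c_{\pi_0}-\int c_\pi\,d\hat w.$$

Add the right side to the loss difference

$$\|\hat\beta_{\rm A}-\beta\|^2-\|\hat\beta(\pi_0)-\beta\|^2=\|\bar g\|^2-\|g_{\pi_0}\|^2-2\langle V^{1/2}\xi,\bar g-g_{\pi_0}\rangle.$$

The quadratic terms sum to $-\frac12\int\|g_\pi-g_{\pi_0}\|^2d\hat w$. In the notation of Lemma 2, with $L=R=V^{1/2}$ and $z=\beta$, we obtain

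$$\|\hat\beta_{\rm A}-\beta\|^2-\|\hat\beta(\pi_0)-\beta\|^2\le\operatorname{pen}(\pi_0)+\sup_\pi\{\Delta_\pi-\operatorname{pen}(\pi)\}.\tag{10}$$

The supremum is at most $\Xi+\frac a2D_1$, where the second term accounts for $\pi=0$. Thus

$$\mathsf{MSE}(\hat\beta_{\rm A})\le\mathsf{MSE}\{\hat\beta(\pi_0)\}+\tfrac32aD_{s(\pi_0)}+1.\tag{11}$$

When $\pi_0=0$ we have $\Delta_0=0$, so the right side of (10) is at most $\Xi$. Hence

$$\mathsf{MSE}(\hat\beta_{\rm A})-\operatorname{tr}V\le\mathsf E\big[\Xi\,1\{\bar g\ne0\}\big].\tag{12}$$

The point mass at zero has criterion value zero. So if all $c_\pi\ge0$, then $\frac12\|\bar g\|^2\le\mathcal C(\hat w)\le0$. It follows from (8) that

$$\bar g\ne0\quad\Longrightarrow\quad\|S_\pi Z\|^2<4\tau_\pi\le4d\ \text{ for some }\pi\in\mathcal A.\tag{13}$$

### C.2 The case $\mathcal A=\emptyset$

Here $\hat\beta_{\rm A}=Z$ by (13). The projector $Q$ has rank $m=p(k-1)\ge3$, and the map $y\mapsto Qy/\|Qy\|^2$ has divergence $(m-2)/\|Qy\|^2$. Stein's identity gives, for the estimator (5),

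$$\mathsf{MSE}(\hat\beta_{\rm SA})=\operatorname{tr}V-(m-2)^2\,\mathsf E\|QWZ\|^{-2}<\operatorname{tr}V=\mathsf{MSE}(\hat\beta_{\rm A}).$$

This proves (6), and (7) follows from (11).

### C.3 The safeguard when $\mathcal A\ne\emptyset$

The function $F$ is positively homogeneous. By (8),

$$|F(z+Rv)-F(z)|\le\|v\|\qquad\text{for }R\in\{V^{1/2},V\}.\tag{14}$$

Put $U=1+\|\xi\|$. We have $d\ge4$ and $\mathsf E\|\xi\|^8=d(d+2)(d+4)(d+6)\le(d+3)^4$. Hence

$$\|U\|_{L_8}\le2\sqrt d\le N/2.\tag{15}$$

**Lemma 3.** *For every $z$, $\int_0^\infty P_t\psi(z)\,dt\le2N^{16}$.*

*Proof.* Apply Lemma 2 with $(L,R)=(I,V)$ and $\pi_0=0$. On the event $\Xi=0$, every $\pi\in\mathcal A$ satisfies

$$2\|\xi\|\,\|y_\pi\|+\tfrac12\|y_\pi\|^2\ge2\tau_\pi-\tfrac a2D_{s(\pi)}\ge\tfrac a2>2.$$

This forces $\|y_\pi\|\ge1/U$. So $F^*=F(z+V\xi)$ is at least $1/U$, except on an event of probability at most $N^{-58}$.

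Let $\kappa=N^8$. By (14),

$$\frac{1+F(z)}{1+\kappa F^*}\le\frac{U+F^*}{1+\kappa F^*}.$$

The right side is always at most $U$. It is at most $2U^2/\kappa$ when $F^*\ge1/U$. By Cauchy–Schwarz and (15),

$$\mathsf E\Big(\frac{1+F(z)}{1+\kappa F^*}\Big)^4\le16\kappa^{-4}(N/2)^8+(N/2)^4N^{-29}\le\kappa^{-3}.$$

Write $\psi_\rho(z)=\psi(z/\rho)$. The last bound holds for every $z$, so homogeneity gives

$$P_{\rho^2}\psi_{\rho/\kappa}\le\kappa^{-3}\psi_\rho\qquad\text{for all }\rho>0.$$

Set $t_0=0$ and $t_j=\kappa^2+\dots+\kappa^{2j}$. Iterating with $\rho=\kappa,\kappa^2,\dots$ gives $P_{t_j}\psi\le\kappa^{-3j}\psi_{\kappa^j}\le\kappa^{-3j}$. By the semigroup property, $P_t\psi\le\kappa^{-3j}$ for all $t\ge t_j$. The integral is therefore at most $\sum_{j\ge0}\kappa^{2j+2}\kappa^{-3j}\le2\kappa^2$. $\square$

Lemma 3 gives $2N^{16}\le u\le4N^{16}$. Moreover, $u$ is obtained by applying $P_1$ to a bounded function, so it is smooth with bounded derivatives. Dividing $P_hu-u=-\int_1^{1+h}P_t\psi\,dt$ by $h$ and letting $h\downarrow0$ gives

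$$\tfrac12\operatorname{tr}(V^2\nabla^2u)=-P_1\psi.$$

By Stein's identity,

$$\begin{aligned}\mathsf{MSE}(\hat\beta_{\rm S})-\operatorname{tr}V&=4\,\mathsf E\big[\|V\nabla\log u\|^2+\operatorname{tr}(V^2\nabla^2\log u)\big](Z)\\&=4\,\mathsf E\,\frac{\operatorname{tr}(V^2\nabla^2u)(Z)}{u(Z)}\le-2N^{-16}\,\mathsf EP_1\psi(Z).\end{aligned}$$

Let $\phi=\{1+2\sqrt d+F(\beta)\}^{-4}>0$. With $\xi^*$ an independent copy of $\xi$, (14) gives $\mathsf EF(Z+V\xi^*)\le F(\beta)+2\sqrt d$. Jensen's inequality then gives $\mathsf EP_1\psi(Z)\ge\phi$, and so

$$\mathsf{MSE}(\hat\beta_{\rm S})-\operatorname{tr}V\le-2N^{-16}\phi.\tag{16}$$

### C.4 Combining the two estimators

If $\bar g\ne0$, then $F(Z)\le2\sqrt d$ by (13), and so $F(\beta)\le2\sqrt d+\|\xi\|$ by (14). Thus

$$1\{\bar g\ne0\}\le\phi\,(U+4\sqrt d)^4.$$

By (15), $\|U+4\sqrt d\|_{L_8}\le2N$. Now (12), Lemma 2 and Cauchy–Schwarz give

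$$\mathsf{MSE}(\hat\beta_{\rm A})-\operatorname{tr}V\le N^{-24}(2N)^4\phi\le N^{-18}\phi.$$

Convexity of the loss, (16) and $d\le N^2$ yield

$$\mathsf{MSE}(\hat\beta_{\rm SA})-\operatorname{tr}V\le N^{-18}\phi-\frac2dN^{-16}\phi\le-N^{-18}\phi<0.$$

This proves (6). Finally, $\mathsf{MSE}(\hat\beta_{\rm S})\le\operatorname{tr}V\le d$, so $\mathsf{MSE}(\hat\beta_{\rm SA})\le\mathsf{MSE}(\hat\beta_{\rm A})+1$. Together with (11), this proves (7). $\square$

## Appendix D. Proof of Proposition 1

Let $A=(K^\top WK)^{-1}K^\top W$ and $Y=(I-KA)Z$. Then $Y$ is independent of $AZ$. It is a nondegenerate Gaussian vector in a subspace of dimension $p(k-1)$, and its mean ranges over that subspace.

An equivariant estimator has the form $KAZ+h(Y)$. Its MSE is

$$\mathsf E\|KA(Z-\beta)\|^2+\mathsf E\|h(Y)-\mathsf EY\|^2.$$

Projecting $h$ onto the subspace can only reduce the second term. In dimension at most two, a Gaussian observation with known covariance is admissible for its mean under squared error (James and Stein, 1961). So $h(Y)=Y$, which corresponds to the MLE, cannot be uniformly improved. $\square$

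## Appendix E. Proof of Theorem 2

We bound the supremum over $\beta$ below by an average under a prior. Call the expression $\min_{s(\pi)\le s}\mathsf{MSE}\{\hat\beta(\pi)\}$ the oracle risk.

The following is a standard sparse-means bound. A *spike vector* has $m$ blocks of length $\ell\ge2$. In each block, one position is chosen uniformly and independently and set to $\mu=(\frac12\log\ell)^{1/2}$. The other entries are zero.

**Lemma 4.** *The Bayes risk for estimating a spike vector in standard Gaussian noise is at least $m(\log\ell)/13$.*

*Proof.* In one block, let $q_i$ be the posterior probability of position $i$, and let $L_i$ be its likelihood ratio against pure noise. Then

$$\mathsf E\max_iq_i=\ell^{-1}\mathsf E_0\max_iL_i\le\ell^{-1}(\ell e^{\mu^2})^{1/2}=\ell^{-1/4}.$$

The Bayes risk of the block is $\mu^2\,\mathsf E(1-\sum_iq_i^2)\ge\mu^2(1-2^{-1/4})\ge(\log\ell)/13$. $\square$

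**Part (a), case $p\ge k$.** Put $m=\lfloor(s-3)/2\rfloor\ge s/6$ and $\ell=\lfloor p/m\rfloor\ge\max(2,p/s)$. Label $m\ell$ of the coordinates by $(b,i)$, with $b\le m$ and $i\le\ell$. Label $2m$ of the groups $3,\dots,k$ by $(b,\pm)$.

For $x>1$, take diagonal precision matrices as follows. Let $W_1=I$ and $W_2=x^{2\ell+2}I$. Group $(b,\pm)$ has precision $x^{2\ell+1\pm2i}$ at coordinate $(b,i)$. All remaining diagonal entries equal $x$.

On the labeled coordinates, let $\beta_1$ be a spike vector with positions $i_1,\dots,i_m$, and let $\beta_2$ equal $\mu$. All other coefficients are zero. Only $Z_1$ carries information about the positions, so Lemma 4 applies.

Consider the weights

$$\pi_1=1,\qquad\pi_2=x^{-2\ell-1},\qquad\pi_{(b,\pm)}=x^{-2\ell-1\mp2i_b},$$

with all others zero. Then $s(\pi)\le2m+3\le s$, and $\pi_j\le1/x$ for $j\ge2$. At coordinate $(b,i)$, the centroid gives weight $x$ to group 2, weight $x^{\pm2(i-i_b)}$ to group $(b,\pm)$, and weight at most one to every other group. As $x\to\infty$, group 2 dominates if $i=i_b$, and one of the groups $(b,\pm)$ dominates otherwise. Group 2 also dominates at the unlabeled coordinates.

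Hence $\hat\beta_1(\pi)=\hat\theta(\pi)\to\beta_1$ in $L_2$. Also $\hat\beta_j(\pi)\to\beta_j$ in $L_2$ for $j\ge2$. The oracle risk tends to zero, so

$$\sup_V\mathcal R_s(V)\ge m(\log\ell)/13.$$

This suffices, because $D_s\le s\log(2e\ell)\le4s\log\ell$.

**Part (a), case $p<k$.** Let $\ell_0=\lceil e^{104}\rceil$, and first suppose $k\ge\ell_0$. Put

$$m=\min(s-1,\lfloor k/\ell_0\rfloor)\ge\frac s{2\ell_0},\qquad\ell=\lfloor k/m\rfloor\ge\max\Big(\ell_0,\frac k{2s}\Big).$$

Take $V_j=\operatorname{diag}(1,1/p,\dots,1/p)$ for all $j$. Let the first coordinates of $m\ell$ groups form a spike vector, with all other coefficients zero.

Give weight zero to the $m$ spiked groups and weight one to the rest. This has complexity at most $s$ and MSE $(m+1)\operatorname{tr}V_1\le4m$. By Lemma 4, the regret is at least $m(\log\ell)/13-4m\ge m(\log\ell)/26$. This suffices, because $D_s\le s\log(2ek/s)\le2s\log\ell$.

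If $k<\ell_0$, then $D_s$ is bounded by an absolute constant. Take $V_1=I$ and $V_j=I/x$ for $j\ge2$. Let $\beta_1$ be uniform on $\{0,e_1\}$, let $\beta_3=e_1$, and set all other coefficients to zero. Pooling group 1 with the matching group, 2 or 3, has complexity at most three and MSE tending to zero as $x\to\infty$. The Bayes risk is at least a positive absolute constant. This completes part (a).

**Part (b).** Let $V=I_d$ and $h=1/(4\sqrt p)$. Draw $\theta\sim\mathcal N(0,\gamma^2I_p)$ and independent $v_j$ uniform on $\{0,h\}$. Then draw $\beta_j\sim\mathcal N(\theta,v_jI_p)$ independently. Put $\pi_j=1/(1+v_j)$.

The posterior mean $\delta_v=\mathsf E(\beta\mid Z,v)$ is given by (1), with the centroid replaced by $\sum_j\pi_jZ_j/(\gamma^{-2}+\sum_j\pi_j)$. Thus $\mathsf E\|\hat\beta(\pi)-\delta_v\|^2=O(\gamma^{-2})$. By the orthogonality property of the posterior mean, the average regret of any estimator $\delta$ is at least

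$$\mathsf E\|\delta-\delta_v\|^2-O(\gamma^{-2}).$$

Condition on $(Z_i,v_i)_{i\ne j}$. Then $\theta\sim\mathcal N(\mu_j,\eta I_p)$ for some $\mu_j$ and some $\eta\le1+h$. Given $v_j$ as well, $y=Z_j-\mu_j$ has law $\mathcal N(0,\nu I_p)$ with $\nu=1+\eta+v_j\in[1,3]$. The $j$th block of $\delta_v$ is $Z_j-y/\nu$.

Let $f_0,f_1$ be the two possible densities of $y$, with variances $\nu_0$ and $\nu_1=\nu_0+h$. The conditional contribution of block $j$ is at least

$$\frac14\Big(\frac1{\nu_0}-\frac1{\nu_1}\Big)^2\int\|y\|^2\min(f_0,f_1)\,dy.\tag{17}$$

We have $\mathrm{KL}(f_1\|f_0)\le ph^2/4=1/64$, so Pinsker's inequality bounds the total variation distance by $3/32$. The Paley–Zygmund inequality gives $\|y\|^2\ge p/4$ with probability at least $3/16$ under $f_0$. Therefore (17) is at least

$$\frac14\cdot\frac{h^2}{81}\cdot\frac p4\cdot\frac3{32},$$

a positive absolute constant. Sum over $j$ and let $\gamma\to\infty$. $\square$

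## Appendix F. Proof of Theorem 3

Let $\rho=\{(p-4)/32\}^{1/3}\ge1$. For $x>1$, take

$$W_1=I,\qquad W_2=\operatorname{diag}(x^2,x,x,\dots,x),\qquad W_3=\operatorname{diag}(x,x^2,x,\dots,x).$$

Let $\beta_2=\rho e_1$, $\beta_3=\rho e_2$ and $\beta_1=e_{i_0}$, with $i_0$ uniform on $\{1,2\}$. Pooling group 1 with group $i_0+1$ shows that the oracle risk is at most $(\rho-1)^2+o(1)$ as $x\to\infty$.

For any $\pi$, put $w_i=\pi_2(W_2)_{ii}+\pi_3(W_3)_{ii}$. Let $\vartheta_i$ be the corresponding weighted mean of $Z_{2i}$ and $Z_{3i}$. Then

$$\hat\beta_{1i}(\pi)=(1-\alpha_i)Z_{1i}+\alpha_i\vartheta_i,\qquad\alpha_i=\frac{\pi_1w_i}{\pi_1+w_i}\in[0,1].$$

If $\pi_1w_i=0$, we take $\alpha_i=0$, and the value of $\vartheta_i$ is irrelevant.

Set $\iota=1$ if $\pi_2\ge\pi_3$, and $\iota=2$ otherwise. Then $\alpha_\iota\ge\alpha_3=\dots=\alpha_p$. The mean $\vartheta_\iota$ puts weight at least $x/(x+1)$ on group $\iota+1$.

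Replace $\vartheta_\iota$ by $\rho$, and $\vartheta_3,\dots,\vartheta_p$ by zero. This changes the estimate, in norm, by at most

$$\frac\rho{x+1}+\|Z_2-\beta_2\|+\|Z_3-\beta_3\|.$$

This bound does not depend on $\pi$ and tends to zero in $L_2$.

Write $t=1-\alpha_\iota$, $A=\rho-\beta_{1\iota}$, $B=\rho-Z_{1\iota}$ and $\chi=\sum_{i\ge3}Z_{1i}^2$. After the replacement, the squared error in coordinates $\iota,3,\dots,p$ is at least

$$(A-tB)^2+t^2\chi\ \ge\ \frac{A^2\chi}{\chi+B^2}\ \ge\ A^2-\frac{\rho^2}{\chi}\sum_{i=1}^2(\rho-Z_{1i})^2.$$

The last sum is independent of $\chi$ and has mean at most $4\rho^2$. Also $\mathsf E\chi^{-1}=1/(p-4)$. So the subtracted term has mean at most $\rho/8$.

For any data-driven $\pi$, the index $\iota$ is a test between two unit-variance Gaussian laws whose means are at distance $\sqrt2$. Hence $\mathsf P(\iota\ne i_0)\ge\Phi(-1/\sqrt2)>0.23$, and

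$$\mathsf EA^2=(\rho-1)^2+(2\rho-1)\,\mathsf P(\iota\ne i_0)\ge(\rho-1)^2+0.23\rho.$$

The average regret is therefore at least $0.105\rho-o(1)$, uniformly over selection rules. Since $\rho\ge(p/36)^{1/3}$, this exceeds $p^{1/3}/40$ for large $x$. $\square$
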